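\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\pun}{\mathsf{pun}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}

\title{Turn-Based Discounted Games with\\ Simple Subgame Perfect Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Selfish agents who take turns on a finite graph and have discounted costs can
always be given a Nash equilibrium that needs little memory. The known
construction, however, relies on threats that the agents may not want to carry
out. We show that simplicity and credibility can be had together. Every finite
turn-based discounted game, with any number of players and with or without
chance moves, has an exact \emph{subgame perfect} equilibrium in pure strategies
of the following form. The agents play positionally until somebody deviates. A
deviation is answered by one positional profile and then by a second one, and a
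countdown controls the switch. For rational data, this equilibrium has a
description of polynomial size. If moreover the agents share one discount factor,
or if there are no chance moves, then its number of memory states is polynomial
in the size of the game and in the horizon $H=1/(1-\lambda)$, where $\lambda$ is
the largest discount factor. A dependence on the numerical data is unavoidable:
for $\lambda\ge\frac12$, a two-player game with three vertices and integer prices
bounded by $W\ge3$ requires $\frac14H\ln W$ states.
\end{abstract}

\section{Introduction}

A system whose components pursue their own goals can be modelled as a multiplayer
game on a graph. The designer of such a system proposes a strategy to each
component. The proposal has to be stable, so that no component gains by ignoring
it. It also has to be simple, so that a component with limited resources can
execute it.

Brihaye, De~Pril and Schewe~\cite{BDS} showed that both demands can be met when
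stability means \emph{Nash equilibrium}. For a class of games that includes
discounted and mean-payoff costs, they built equilibria whose memory is linear in
the size of the game. The agents follow a positional profile, and the first agent
to leave it is opposed by all the others forever. This punishment can be very
expensive for those who inflict it, and nothing makes it rational for them to go
through with it. The standard remedy is to ask for a \emph{subgame perfect
equilibrium} (SPE), that is, a profile that is a Nash equilibrium after every
history. The appendix of~\cite{BDS} raises the prospect of obtaining SPEs by
similar techniques, and shows that the construction given there does not yield
them.

For mean-payoff costs, pure SPEs need not exist at all~\cite{SV,BBMR}. For
discounted costs, there are two classical existence proofs, and neither gives a
small deterministic implementation. One takes a limit of equilibria of longer and
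longer finite games~\cite{FL} and provides no bound on the memory. The other
yields stationary strategies~\cite{Fink}, which in general have to
randomise~\cite{ZGL}. The difficulty is that a credible punishment must itself be
enforced by further punishments. If each of them has to last a little longer than
the one it enforces, no finite automaton will do. We show that this regress can
always be stopped, and we bound the point at which it stops.

\smallskip
\emph{Our contribution.}\
We consider finite turn-based games with discounted costs and any number of
players. We allow chance moves, so the model covers all finite discounted
stochastic games with perfect information. Strategies are pure, there is no
public randomisation, and equilibria are exact.

First, we prove that every such game has an SPE of a fixed simple shape
(Theorem~\ref{th:exist}). Its main strategies are positional. There is one
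punishment for each pair of a player and a vertex, made of two positional
profiles and a rule for switching from the first to the second.

Second, and this is our main result, we bound the size of this SPE for rational
data (Theorem~\ref{th:size}). Its description is always polynomial in the binary
size of the game. If the players have a common discount factor, or if the game is
deterministic, then the number of memory \emph{states} is polynomial in the size
of the game and in the horizon $H=1/(1-\lambda)$, where $\lambda$ is the largest
discount factor. This covers all the discounted-price games of~\cite{BDS} with
rational data.

Third, we show that credibility has a price (Theorem~\ref{th:lower}). Unlike for
Nash equilibria, the memory cannot be bounded in terms of the graph. It must grow
at least linearly with the horizon and with the number of bits of the prices.

The proof starts from a finite stock of simple plans, and repeatedly discards the
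plans that the remaining ones cannot enforce. The point is to show that something
survives. The natural candidate is the profile in which everybody takes the
action with the best worst case. With bounded countdowns, one can only show that
it is \emph{nearly} enforceable. We repair it at the vertices where the error
matters, by going back to an action that was best at an earlier, precisely chosen,
round of the elimination.

\smallskip
\emph{Related work.}\
Answering each deviation by the worst available continuation for the deviator is
Abreu's idea~\cite{Abreu}. Self-enforcing sets of continuations, and their
computation by elimination, go back to Abreu, Pearce and Stacchetti~\cite{APS}.
For stochastic games, see~\cite{Kitti}, and~\cite{ABS} for the case with public
randomisation. Kalai and Stanford~\cite{KS} showed that the SPEs of a discounted
repeated game can be approximated by $\varepsilon$-SPEs played by finite automata.

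For games on graphs, the result of~\cite{BDS} on Nash equilibria was generalised
in~\cite{LP}. Elimination procedures for SPEs appear in~\cite{FKMSSV,BBMR,BLPR},
and the last two of these papers are the closest to ours. In~\cite{BBMR},
finite-memory SPEs are constructed for quantitative reachability games.
In~\cite{BLPR}, small profiles that resist one-step deviations are constructed
for prefix-independent costs. There too, the crux is that the elimination leaves
something. That argument works with finitely many outcomes that do not depend on
the prefix, and discounted costs have neither feature. Memoryless randomised SPEs
for several qualitative objectives were obtained recently in~\cite{AMS}.

For discounted games, approximating a stationary equilibrium is PPAD-hard already
in the turn-based stochastic case~\cite{DGZ,JMS}. Cyclic equilibria were proposed
as an alternative in~\cite{ZGL}. Deciding whether some pure SPE meets given cost
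constraints is at least as hard as the target discounted-sum problem~\cite{BRV,Brice}.
We know of no published bound on the memory needed for an exact pure SPE in these
games.

\smallskip
\emph{Organization of the paper.}\
Section~\ref{sec:back} fixes the model and states the problems.
Section~\ref{sec:results} contains the three theorems and the central argument.
Section~\ref{sec:appl} derives consequences for undiscounted stopping games, for
real-valued data and for the search problem. One lemma and the arithmetical
estimates are proved in the Technical Appendix.

\section{General Background}\label{sec:back}

\begin{definition}
A \emph{discounted cost game} consists of
\begin{itemize}
\item a finite set $\Pi$ of players and a finite set $V$ of vertices, partitioned
  into sets $(V_i)_{i\in\Pi}$, where player $i$ \emph{owns} the vertices of $V_i$,
\item pairwise disjoint finite non-empty sets $A(u)$ of \emph{actions}, for $u\in V$,
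\item a probability distribution $p(a,\cdot)$ on $V$ for each action $a$, and
\item for each player $i$, a \emph{price} $\pi_i(a)\in\mathbb{R}$ for each action
  $a$ and a \emph{discount factor} $\lambda_i\in(0,1)$.
\end{itemize}
The game is \emph{deterministic} if every $p(a,\cdot)$ is concentrated on one vertex.
\end{definition}

A token starts on an initial vertex. When it is on $u$, the owner of $u$ picks
$a\in A(u)$, and the token moves to $w$ with probability $p(a,w)$. A play with
actions $a_0a_1\ldots$ costs player $i$ the amount
$\sum_{t\ge0}\lambda_i^t\pi_i(a_t)$, and every player minimises his expected cost.
The discounted-price games of~\cite{BDS} are the deterministic games whose actions
are the edges of a graph, up to a normalising factor that does not affect equilibria.

Throughout the paper we write
\[ n=|V|,\qquad k=|\Pi|,\qquad \lambda=\max_i\lambda_i,\qquad H=\frac1{1-\lambda}, \]
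and $W\ge1$ is a bound on the absolute values of the prices. We call the game
\emph{rational} if its prices are integers and its probabilities and discount
factors are multiples of $1/D$ for an integer $D\ge2$. We then set
\[ L=n\log_2D+\log_2W. \]
Any game with rational data takes this form once the prices are rescaled, and $L$
is polynomial in its binary size.

A \emph{history} is a sequence $u_0a_0u_1\ldots a_{t-1}u_t$ with $a_s\in A(u_s)$
and $p(a_s,u_{s+1})>0$ for $s<t$. A (pure) \emph{strategy} of player $i$ selects an
action of $A(u_t)$ after each history with $u_t\in V_i$, and a \emph{profile}
consists of one strategy per player. A \emph{positional profile} is a map $\sigma$
with $\sigma(u)\in A(u)$ for all $u\in V$. A strategy has \emph{memory $m$} if it
is computed by an automaton with $m$ states. The automaton updates its state after
each step, using the action played and the vertex reached. It selects an action
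from its state and the current vertex.\footnote{The automata of~\cite{BDS} read
only vertices. The states of the automata that we construct determine the current
vertex, so for games on graphs they fit that model once an initial state is added.}

\begin{definition}
A profile is a \emph{Nash equilibrium} from a vertex $v_0$ if no player can lower
his expected cost by changing only his own strategy. It is a \emph{subgame perfect
equilibrium} (SPE) from $v_0$ if, after every history from $v_0$, its continuation
is a Nash equilibrium from the last vertex of that history. It is an
\emph{$\varepsilon$-SPE} if in none of these continuations a player can lower his
expected cost by more than $\varepsilon$.
\end{definition}

\begin{example}\label{ex:game}
The following game $\mathcal{G}(\lambda,W)$ is a discounted variant of an example
of Solan and Vieille~\cite{SV}. It is deterministic, both players have the discount
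factor $\lambda\in[\frac12,1)$, and $W\ge3$ is an integer. There are three vertices:
$v_1$, owned by player~1, $v_2$, owned by player~2, and a sink $\bot$ with a loop.
At $v_i$, player $i$ can \emph{pass} the token to the other player's vertex or
\emph{stop} by moving it to $\bot$. The pairs of prices $(\pi_1,\pi_2)$ are
\[ (1,-W)\ \text{ on }(v_1,\bot),\qquad (3,-1)\ \text{ on }(v_2,\bot),\qquad
   (0,0)\ \text{ elsewhere.} \]
The positional profile in which both players stop is a Nash equilibrium from $v_1$,
since passing would cost player~1 the amount $3\lambda>1$. It is not subgame
perfect. At $v_2$, player~2 would rather pass and pay $-\lambda W<-1$ than carry
out his threat.
\end{example}

We study the subgame perfect counterparts of the questions in~\cite{BDS}.

\begin{problem}\label{pb:1}
Does every discounted cost game have a finite-memory SPE that is assembled from a
few positional profiles?
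\end{problem}

\begin{problem}\label{pb:2}
How much memory does an SPE require?
\end{problem}

\section{Results}\label{sec:results}

We first say what a simple profile is. A \emph{node} $\nu$ at a vertex $u$ carries
an action $a\in A(u)$ and, for \emph{every} $w\in V$, a \emph{successor}
$\nu\cdot w$, which is a node at $w$. It stands for the instruction ``play $a$ and,
if the token lands on $w$, continue with $\nu\cdot w$''. Let $C_i(\nu)$ be the
expected cost of player $i$ when these instructions are followed. Then
\begin{equation}\label{eq:cost}
C_i(\nu)=\pi_i(a)+\lambda_i\sum_{w}p(a,w)\,C_i(\nu\cdot w).
\end{equation}
We write $C(\nu)$ for the cost of the owner of $u$.

\begin{definition}
A \emph{switching plan} with bound $J\in\mathbb{N}$ is a tuple
$(\tau,Y,\sigma,\kappa)$, where $\tau$ and $\sigma$ are positional profiles,
$Y\subseteq V$ and $\kappa:V\to\{0,\ldots,J\}$. Its nodes at $u$ are the following.
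\begin{enumerate}
\item The node $[\sigma]_u$ has action $\sigma(u)$ and successors $[\sigma]_w$.
\item If $u\in Y$, then $b_Y(u)=[\sigma]_u$. Otherwise $b_Y(u)$ is a new node with
  action $\tau(u)$ and successors $b_Y(w)$.
\item We set $\nu_0(u)=b_Y(u)$. For $1\le j\le\kappa(u)$, $\nu_j(u)$ is a new node
  with action $\tau(u)$ and successors $\nu_{j-1}(w)$. For $\kappa(u)<j\le J$, we
  set $\nu_j(u)=\nu_{j-1}(u)$.
\end{enumerate}
The nodes in items 1 and 2 are \emph{basic}. They do not depend on $\kappa$ or $J$,
and $[\sigma]_u$ depends only on $\sigma$ and $u$. A new node $\nu_j(u)$ in item 3
is a \emph{countdown node of index $j$}. We denote by $\U_J$ the finite set of all
nodes of all switching plans with bound $J$.
\end{definition}

In words, the players follow $\tau$ while a counter runs down. The counter drops by
one at each step, and a visit to $u$ cuts it to at most $\kappa(u)$. Once it is zero
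and the token is in $Y$, the players switch to $\sigma$ for good. A plan has at most
$n(J+2)$ nodes.

\begin{definition}
A \emph{$J$-simple profile} is given by a positional \emph{main profile} $\sigma^*$
and, for each player $i$ and vertex $w$, a node $\pun(i,w)\in\U_J$ at $w$. All
players run the same automaton, whose states are nodes. From $v_0$, it starts in
$[\sigma^*]_{v_0}$. In state $\nu$, it prescribes the action of $\nu$. If this
action is played and the token lands on $w$, the next state is $\nu\cdot w$. If the
owner $i$ of the vertex plays another action and the token lands on $w$, the next
state is $\pun(i,w)$.
\end{definition}

Such a profile involves at most $2kn+1$ positional profiles and has memory at most
\begin{equation}\label{eq:mem}
n+kn^2(J+2).
\end{equation}
Our first theorem answers Problem~\ref{pb:1}.

\begin{theorem}\label{th:exist}
Every discounted cost game has, for the number $J$ defined in~\eqref{eq:J} below,
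a $J$-simple profile that is an SPE from every vertex.
\end{theorem}

We begin with the standard sufficient condition for subgame
perfection~\cite{Abreu,APS}. Let $N\subseteq\U_J$ be non-empty and closed under
successors, so that it has a node at every vertex. Let $M_i^N(w)$ be the largest
value of $C_i$ on the nodes of $N$ at $w$. For $u\in V_i$, we define
\begin{equation}\label{eq:R}
R^N(u)=\min_{a\in A(u)}\Big(\pi_i(a)+\lambda_i\sum_wp(a,w)\,M_i^N(w)\Big).
\end{equation}
This is the cost that the owner of $u$ can guarantee if all continuations are taken
from $N$. A node $\nu$ at $u$ \emph{respects} a vector $R$ if $C(\nu)\le R(u)$. We
say that $N$ \emph{contains} a positional profile $\sigma$ if it contains all the
nodes $[\sigma]_u$.

\begin{lemma}\label{lem:enforce}
Suppose that $N\subseteq\U_J$ is closed under successors and contains a positional
profile $\sigma^*$, and that all its nodes respect $R^N$. Let $\pun(i,w)\in N$ be a
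node at $w$ that attains $M_i^N(w)$. Then the automaton of this $J$-simple profile
plays a Nash equilibrium from each of its states. In particular, the profile is an
SPE from every vertex.
\end{lemma}

\begin{proof}
The automaton only uses states in $N$. Let player $i$ play arbitrarily while the
others comply. If an action $a$ is played in a state $\nu$ at $u$, and $\nu'$ is the
next state, then
\[ C_i(\nu)\le\pi_i(a)+\lambda_i\,\E[C_i(\nu')]. \]
Indeed, if $a$ is the prescribed action, this is~\eqref{eq:cost}. Otherwise
$u\in V_i$, and the right-hand side is at least $R^N(u)\ge C_i(\nu)$. We iterate the
inequality and use $\lambda_i^t\to0$. This shows that player $i$ pays at least
$C_i(\nu)$ from $\nu$, which is what he pays by complying. \qed
\end{proof}

The same argument shows that randomised deviations do not help either.

We now fix the constants of the construction. Put $B=2WH$, so that two costs of a
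player differ by at most $B$. Let $\beta$ be the least positive value of
$\lambda\,p(a,w)$, and put $c=\beta^{2n+1}$. We choose two gaps $g,g'\in(0,1]$ such
that, for every player $i$:
\begin{itemize}
\item if $\nu$ and $\nu'$ are basic nodes, then $|C_i(\nu)-C_i(\nu')|$ is zero or at
  least $g$;
\item if $\nu$ is a basic node and $\nu'$ is a countdown node of index at most
  $j_0=\lceil H\ln(2B/g)\rceil$, then $|C_i(\nu)-C_i(\nu')|$ is zero or at least $g'$.
\end{itemize}
The two nodes may come from different plans, with any bounds. The gaps exist because
only finitely many costs are involved: the cost of a node of index at most $j_0$
depends on $\kappa$ only through $\min(\kappa,j_0)$.

To deal with distinct discount factors, let $\alpha_i=\ln\lambda_i/\ln\lambda\ge1$.
Put $\alpha_i'=\alpha_i$ if the game is deterministic and $\alpha_i'=1$ otherwise,
and let $\gamma=\max_i\alpha_i/\alpha_i'$. Thus $\gamma=1$ if the game is
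deterministic or has a common discount factor. In the latter case all these exponents
equal $1$. Finally, we set
\begin{equation}\label{eq:J}
\theta=\frac{cg}{2B},\qquad \eta_0=\theta g',\qquad
\eta_{l+1}=(\theta\eta_l)^\gamma,\qquad J=\lceil H\ln(1/\eta_n)\rceil.
\end{equation}
Since $\lambda\le e^{-1/H}$, we have $\lambda^{j_0}\le g/(2B)$, and each
$\eta\in\{\eta_0,\ldots,\eta_n\}$ satisfies
\begin{equation}\label{eq:eta}
\lambda^J\le\eta<\min\Big(c,\ \frac{g}{2B},\ g'\Big).
\end{equation}

The next lemma says that a countdown can approximate the removal of one vertex from
the set $Y$. It does so to precision about $\eta$, and never to a much better
precision unless it is exact. This second property is the purpose of the function
$\kappa$. The proof is in Appendix~\ref{app:count}.

\begin{lemma}\label{lem:count}
Let $\tau,\sigma$ be positional profiles, $z\in Y\subseteq V$,
$Y'=Y\setminus\{z\}$ and $\eta\in\{\eta_0,\ldots,\eta_n\}$. Let $b_{Y'}$ refer to the
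same $\tau$ and $\sigma$. There are a function $\kappa:V\to\{0,\ldots,J\}$ with
$\kappa(z)\ge1$ and numbers $h_j(u)\in[0,1]$ such that the nodes $\nu_j(u)$ of the
plan $(\tau,Y,\sigma,\kappa)$ satisfy, for all $i$, $u$ and $0\le j\le J$:
\begin{enumerate}
\item[(i)] the difference $e=|C_i(\nu_j(u))-C_i(b_{Y'}(u))|$ is zero or satisfies
  $g\,h_j(u)^{\alpha_i}\le e\le B\,h_j(u)^{\alpha_i'}$;
\item[(ii)] $h_j(u)\le\max(\eta,\lambda^j)$, and in particular $h_J(u)\le\eta$;
\item[(iii)] $h_j(u)=0$ or $h_j(u)\ge c\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}[of Theorem~\ref{th:exist}]
For a vector $R$, let $\U(R)$ be the set of all $\nu\in\U_J$ such that $\nu$ and all
nodes reachable from it through successors respect $R$. This set is closed under
successors, and it grows with $R$. We define
\[ R_{-1}=+\infty,\qquad N_t=\U(R_{t-1}),\qquad R_t=R^{N_t}\qquad(t\ge0). \]
As long as the sets are non-empty, induction gives
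$\U_J=N_0\supseteq N_1\supseteq\cdots$ and $R_0\ge R_1\ge\cdots$. We claim that
\emph{every $N_t$ contains a positional profile}. The theorem follows from this
claim. As $\U_J$ is finite, we have $N_t=N_{t+1}=\U(R^{N_t})$ for some $t$, and
Lemma~\ref{lem:enforce} applies to this set.

The claim is clear for $t=0$. Suppose that $N_t$ contains $\sigma$, and write
$R=R_t$. We have to find a positional profile $\tau$ whose nodes respect $R$.

\medskip\noindent\emph{Step 1: choosing a scale.}
A \emph{basic value} of a vertex $u$ is a number $C(\nu)$, where $\nu$ is any basic
node at $u$, whether or not it lies in $N_t$. Let $\rho(u)$ be the least basic value
of $u$ that is strictly greater than $R(u)$, or $+\infty$ if there is none. Put
$\delta(u)=\rho(u)-R(u)>0$. For $u\in V_i$, consider the intervals
\[ \big(\,g(c\eta_l)^{\alpha_i},\ B\eta_l^{\alpha_i'}\,\big],\qquad l=0,\ldots,n. \]
They are pairwise disjoint, because
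$B\eta_{l+1}^{\alpha_i'}\le B(\theta\eta_l)^{\alpha_i}\le g(c\eta_l)^{\alpha_i}$.
So $\delta(u)$ lies in at most one of them. As there are only $n$ vertices, we can
fix $\eta\in\{\eta_0,\ldots,\eta_n\}$ such that, for all $i$, every $u\in V_i$ is
\[ \text{\emph{near}: }\ \delta(u)\le g(c\eta)^{\alpha_i},\qquad\text{or}\qquad
   \text{\emph{far}: }\ \delta(u)>B\eta^{\alpha_i'}. \]
By~\eqref{eq:eta}, a near vertex satisfies $\delta(u)\le\min(g/2,g')$.

\medskip\noindent\emph{Step 2: choosing the profile.}
If $u$ is far, let $s(u)=t$. If $u$ is near, let $s(u)$ be the \emph{first} round
$s\ge0$ with $R_s(u)<\rho(u)$. In both cases $s(u)\le t$. Let $\tau(u)$ be an action
that attains the minimum in~\eqref{eq:R} for the set $N_{s(u)}$.
By~\eqref{eq:cost}, every node $\nu$ at $u$ that has action $\tau(u)$ and all its
successors in $N_{s(u)}$ satisfies
\begin{equation}\label{eq:guar}
C(\nu)\le R_{s(u)}(u)<\rho(u).
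\end{equation}

From now on, $b_Y$ refers to these profiles $\tau$ and $\sigma$. Call a set
$Y\subseteq V$ \emph{good} if $b_Y(u)$ respects $R$ for every $u\notin Y$. The set
$V$ is good. If $\emptyset$ is good we are done, because $b_\emptyset(u)$ and
$[\tau]_u$ have the same costs. It therefore suffices to take a good set $Y$ and a
vertex $z\in Y$, and to prove that $Y'=Y\setminus\{z\}$ is good. Let $\kappa$,
$\nu_j$ and $h_j$ be given by Lemma~\ref{lem:count}, and write $y(u)=C(b_{Y'}(u))$.
Note that $y(u)$ is a basic value of $u$.

\medskip\noindent\emph{Step 3: the countdown nodes respect $R$.}
We prove this by induction on the index $j$, together with the statement that all
nodes $\nu_j(u)$ lie in $N_t$. The nodes $\nu_0(u)=b_Y(u)$ lie in $N_t$ because $Y$
is good, $R\le R_{t-1}$, and $N_t$ contains $\sigma$. Now let $u\in V_i$ and
$1\le j\le\kappa(u)$, and put $x=C(\nu_j(u))$. The successors of $\nu_j(u)$ lie in
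$N_t$, so it is enough to show that $x\le R(u)$. Since $N_t\subseteq N_{s(u)}$, we
can apply~\eqref{eq:guar}. If $u$ is far, this gives $x\le R(u)$ at once.

If $u$ is near, it gives $x<\rho(u)$. Suppose that $x>R(u)$. Then
\begin{equation}\label{eq:close}
0<\rho(u)-x<\delta(u).
\end{equation}
There are two cases.
\begin{itemize}
\item Suppose $y(u)=\rho(u)$. Then $x\ne y(u)$, so $h_j(u)\neq0$ by~(i). Items~(i)
  and~(iii) give $\rho(u)-x\ge g(c\eta)^{\alpha_i}\ge\delta(u)$.
\item Suppose $y(u)\ne\rho(u)$. These two basic values differ by at least $g$, so
  $|x-y(u)|>g-\delta(u)\ge g/2$. By~(i), we get $h_j(u)>g/(2B)>\eta$. By~(ii), we get
  $\lambda^j>g/(2B)$, and hence $j<j_0$. The definition of $g'$ now gives
  $\rho(u)-x\ge g'\ge\delta(u)$.
\end{itemize}
Both cases contradict~\eqref{eq:close}.

\medskip\noindent\emph{Step 4: passing to the limit.}
Let $u\in V_i\setminus Y'$. The node $\nu_J(u)$ respects $R$. If $\kappa(u)\ge1$,
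this is Step~3. Otherwise $u\ne z$, so $u\notin Y$ and $\nu_J(u)=b_Y(u)$, and we use
that $Y$ is good. Items~(i) and~(ii) therefore give
\[ y(u)\le R(u)+B\eta^{\alpha_i'}. \]
If $u$ is far, it follows that $y(u)<\rho(u)$. As $y(u)$ is a basic value, this means
that $y(u)\le R(u)$. If $u$ is near, it follows from~\eqref{eq:eta} that
$y(u)<\rho(u)+g$, and hence that $y(u)\le\rho(u)$. Consequently, every vertex of
\[ F=\{u\notin Y' : y(u)>R(u)\} \]
is near and satisfies $y(u)=\rho(u)$.

\medskip\noindent\emph{Step 5: the set $F$ is empty.}
Suppose not, and choose $u\in F$ for which $s=s(u)$ is smallest. For every $w\in F$,
the definition of $s(w)$ gives
\[ y(w)=\rho(w)\le R_{s(w)-1}(w)\le R_{s-1}(w). \]
For $w\notin F\cup Y'$, we have $y(w)\le R(w)\le R_{s-1}(w)$. The nodes $[\sigma]_w$
respect $R_{t-1}$, and hence $R_{s-1}$. So all the nodes $b_{Y'}(w)$ lie in
$\U(R_{s-1})=N_s$. We can thus apply~\eqref{eq:guar} to the node $b_{Y'}(u)$, whose
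action is $\tau(u)$. This yields $y(u)<\rho(u)$, a contradiction.

Hence $Y'$ is good, and the claim is proved. \qed
\end{proof}

\begin{example}
In the game of Example~\ref{ex:game}, let $r$ be the least integer with
$W\lambda^{2r+1}\le1$. In the main profile, both players stop. If player~1 deviates,
the main profile is resumed. If player~2 passes when he should stop, the players pass
the token $2r$ more times, and then player~1 stops. This punishment costs the deviator
$-W\lambda^{2r+1}\ge-1$, so it deters him. It is also credible. While it runs, player~2
pays $-W\lambda^{2j+1}<-1$ for some $j<r$ whenever he has to move, and player~1 pays
at most $1$. So we have a $2r$-simple SPE.
\end{example}

The next two theorems address Problem~\ref{pb:2}.

\begin{theorem}\label{th:size}
Every rational discounted cost game has a $J$-simple profile that is an SPE from
every vertex, with
\[ J=O\big(\gamma^n\,HL\,(n+H\log D)\big). \]
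\begin{enumerate}
\item If the players have a common discount factor, or if the game is deterministic,
  then this SPE has memory $O\big(kn^2HL\,(n+H\log D)\big)$.
\item In all cases, the description of this SPE and each of its memory states take a
  number of bits that is polynomial in the binary size of the game.
\end{enumerate}
\end{theorem}

The proof consists in estimating the constants in~\eqref{eq:J}, and is given in
Appendix~\ref{app:size}.

\begin{theorem}\label{th:lower}
Let $\lambda\in[\frac12,1)$ and let $W\ge3$ be an integer. The three-vertex game
$\mathcal{G}(\lambda,W)$ has a positional Nash equilibrium from $v_1$. In every pure
SPE from $v_1$, the strategy of player~1 needs at least $\frac14H\ln W$ memory states.
\end{theorem}

\begin{proof}
The first assertion was noted in Example~\ref{ex:game}. Fix an SPE. After every
history, the continuation reaches $\bot$, since otherwise player~2 would pay $0$ at
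$v_2$ instead of $-1$. After every history that ends in $v_1$, it is player~1 who
stops, since otherwise he would pay $3\lambda>1$ at the last visit to $v_1$. In
particular, his equilibrium cost is positive.

It follows that player~2 stops after some history, for otherwise player~1 would pay
$0$ by always passing. Let player~2 pass after this history and comply afterwards.
The play continues with $(v_1v_2)^rv_1\bot^\omega$ for some $r\ge0$. This deviation is
not profitable, so $-W\lambda^{2r+1}\ge-1$. As
$\ln(1/\lambda)\le(1-\lambda)/\lambda\le2/H$, we obtain $2r+1\ge\frac12H\ln W$.

Let $m_0,\ldots,m_r$ be the states of an automaton for player~1 at these $r+1$ visits
to $v_1$. Each is obtained from the previous one by the same map. If $m_j=m_{j'}$ with
$j<j'$, then $m_r=m_{r-j'+j}$. This is impossible, because player~1 stops at the last
visit and at no earlier one. So there are at least $r+1>\frac14H\ln W$ states. \qed
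\end{proof}

\begin{remark}
When everything but the prices is fixed, Theorems~\ref{th:size} and~\ref{th:lower}
show that the worst-case memory is of order exactly $\log W$. For deterministic games
with a common discount factor, Appendix~\ref{app:baker} improves the upper bound so
that it is linear in $H$ up to logarithmic factors. This matches
Theorem~\ref{th:lower} up to such factors.
\end{remark}

\section{Applications}\label{sec:appl}

\subsection{Stopping Games without Discounting}

A \emph{stopping game} is defined like a discounted cost game, with two changes. The
cost of a play is the plain sum of its prices. Moreover, there is a sink $\bot$, whose
only action is a loop of price zero, and every positional profile reaches $\bot$ almost
surely from every vertex. This includes the multiplayer version of stopping simple
stochastic games. Let $\mu(u)$ be the largest expected number of steps from $u$ to
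$\bot$, over all profiles.

\begin{corollary}
Every stopping game with rational data has a pure SPE whose description is polynomial
in the size of the game, and whose memory is polynomial in this size and in
$\max_u\mu(u)$.
\end{corollary}

\begin{proof}
We use the classical rescaling of transient models~\cite{Veinott}. By the standard
theory of Markov decision processes, $\mu$ is finite and attained by a positional
profile. So it is rational and of polynomial size. It satisfies $\mu(\bot)=0$ and
$\sum_wp(a,w)\mu(w)\le\mu(u)-1$ for $u\ne\bot$ and $a\in A(u)$. We may assume that
$V\neq\{\bot\}$. Put $H=1+\max_u\mu(u)$ and $\lambda=1-1/H$. For $u,w\ne\bot$ and
$a\in A(u)$, let
\[ p'(a,w)=\frac{p(a,w)\mu(w)}{\lambda\mu(u)},\qquad \pi_i'(a)=\frac{\pi_i(a)}{\mu(u)}. \]
These probabilities sum to at most $1$, and we send the remainder to $\bot$. This gives
a game with the common discount factor $\lambda$. For a path of length $t$ from $u$ to
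$w\ne\bot$, the new probability times $\lambda^t$ equals the old probability times
$\mu(w)/\mu(u)$. So the cost of every profile from $u$ is simply divided by $\mu(u)$,
and an SPE of the new game is an SPE of the old one. We conclude by
Theorem~\ref{th:size}. \qed
\end{proof}

\subsection{Real-Valued Data}

Dividing the prices of $\mathcal{G}(\lambda,W)$ by $W$ shows that, for real prices in
$[-1,1]$, the memory of exact SPEs has no bound in terms of $n$ and $H$. Approximate
equilibria, however, are cheap even at very high precision.

\begin{corollary}
Consider a discounted cost game with arbitrary real data and prices in $[-1,1]$.
Suppose that it is deterministic or has a common discount factor. For every
$\varepsilon\in(0,1)$, it has a pure $\varepsilon$-SPE with memory
$O\big(kn^3H\ell\,(n+H\ell)\big)$, where $\ell=\log(2nH/\varepsilon)$.
\end{corollary}

\begin{proof}
We round the data to multiples of $1/D$. Prices are rounded towards zero. Discount
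factors are rounded down, except that those below $1/D$ become $1/D$. Probabilities
are rounded down, and the missing mass is given to one vertex of the support. The
rounded game still satisfies the hypothesis, and its discount factors are at most
$\bar\lambda=\max(\lambda,\frac12)$.

Under any profile, the laws of the first $t$ steps in the two games are at
$\ell_1$-distance at most $2nt/D$. So the expected costs differ by at most
\[ \frac1D\sum_{t\ge0}\big((2nt+1)\bar\lambda^t+t\bar\lambda^{t-1}\big)=O(nH^2/D). \]
This is at most $\varepsilon/2$ for a suitable $D=O(nH^2/\varepsilon)$. We multiply the
rounded prices by $D$ and apply Theorem~\ref{th:size}, with $L=O(n\ell)$. By
Lemma~\ref{lem:enforce}, the resulting automaton plays a Nash equilibrium of the rounded
game from each of its states. So it is an $\varepsilon$-SPE of the original game. \qed
\end{proof}

\subsection{Short Certificates}

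Consider rational games that are deterministic or have a common discount factor, and
whose horizon is bounded by a fixed polynomial in the size of the game. The automaton of
Theorem~\ref{th:size} can then be written out in full in polynomial space. Its costs
$C_i(\nu)$ are obtained by solving the linear system~\eqref{eq:cost}, and the
inequalities in the proof of Lemma~\ref{lem:enforce} can be checked in polynomial time.
Finding an automaton that passes this check is therefore a total NP search problem. In
particular, an exact pure SPE can be computed in polynomial time with an NP oracle.

\begin{remark}
We leave two questions open. The first is whether an exact pure SPE can be computed in
polynomial time, without an oracle, when the discount factor is fixed. Our elimination
runs over exponentially many plans. The second is whether the factor $\gamma^n$ is
necessary when chance moves and distinct discount factors occur together.
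\end{remark}

\begin{thebibliography}{99}

\bibitem{Abreu} D.~Abreu. On the theory of infinitely repeated games with discounting.
\emph{Econometrica}, 56(2):383--396, 1988.

\bibitem{ABS} D.~Abreu, B.~Brooks, and Y.~Sannikov. Algorithms for stochastic games with
perfect monitoring. \emph{Econometrica}, 88(4):1661--1695, 2020.

\bibitem{APS} D.~Abreu, D.~Pearce, and E.~Stacchetti. Toward a theory of discounted
repeated games with imperfect monitoring. \emph{Econometrica}, 58(5):1041--1063, 1990.

\bibitem{AMS} M.~Alluwaym, J.~C.~A. Main, and S.~Schewe. Simple Nash equilibria for
qualitative multiplayer games. arXiv:2607.07151, 2026.

\bibitem{BW} A.~Baker and G.~W\"ustholz. Logarithmic forms and group varieties.
\emph{J. Reine Angew. Math.}, 442:19--62, 1993.

\bibitem{Brice} L.~Brice. Equilibria in multiplayer graph games: an algorithmic study.
arXiv:2605.19954, 2026.

\bibitem{BRV} L.~Brice, J.-F. Raskin, and M.~van~den Bogaard. Rational verification and
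checking for Nash and subgame-perfect equilibria in graph games. arXiv:2301.12913, 2023.

\bibitem{BBMR} T.~Brihaye, V.~Bruy\`ere, N.~Meunier, and J.-F. Raskin. Weak subgame
perfect equilibria and their application to quantitative reachability. In \emph{CSL},
2015. arXiv:1504.01557.

\bibitem{BDS} T.~Brihaye, J.~De~Pril, and S.~Schewe. Multiplayer cost games with simple
Nash equilibria. In \emph{LFCS}, 2013. arXiv:1210.3548.

\bibitem{BLPR} V.~Bruy\`ere, S.~Le~Roux, A.~Pauly, and J.-F. Raskin. On the existence of
weak subgame perfect equilibria. In \emph{FoSSaCS}, 2017. arXiv:1612.01402.

\bibitem{DGZ} C.~Daskalakis, N.~Golowich, and K.~Zhang. The complexity of Markov
equilibrium in stochastic games. In \emph{COLT}, 2023.

\bibitem{Fink} A.~M. Fink. Equilibrium in a stochastic $n$-person game.
\emph{J. Sci. Hiroshima Univ. Ser. A-I}, 28(1):89--93, 1964.

\bibitem{FKMSSV} J.~Flesch, J.~Kuipers, A.~Mashiah-Yaakovi, G.~Schoenmakers, E.~Solan,
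and K.~Vrieze. Perfect-information games with lower-semicontinuous payoffs.
\emph{Math. Oper. Res.}, 35(4):742--755, 2010.

\bibitem{FL} D.~Fudenberg and D.~Levine. Subgame-perfect equilibria of finite- and
infinite-horizon games. \emph{J. Econ. Theory}, 31(2):251--268, 1983.

\bibitem{JMS} Y.~Jin, V.~Muthukumar, and A.~Sidford. The complexity of infinite-horizon
general-sum stochastic games. In \emph{ITCS}, 2023. arXiv:2204.04186.

\bibitem{KS} E.~Kalai and W.~Stanford. Finite rationality and interpersonal complexity in
repeated games. \emph{Econometrica}, 56(2):397--410, 1988.

\bibitem{Kitti} M.~Kitti. Subgame perfect equilibria in discounted stochastic games.
Discussion Paper 87, Aboa Centre for Economics, 2013.

\bibitem{LP} S.~Le~Roux and A.~Pauly. Extending finite memory determinacy to multiplayer
games. arXiv:1602.08912, 2016.

\bibitem{SV} E.~Solan and N.~Vieille. Deterministic multi-player Dynkin games.
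\emph{J. Math. Econ.}, 39(8):911--929, 2003.

\bibitem{Veinott} A.~F. Veinott, Jr. Discrete dynamic programming with sensitive discount
optimality criteria. \emph{Ann. Math. Statist.}, 40(5):1635--1660, 1969.

\bibitem{ZGL} M.~Zinkevich, A.~Greenwald, and M.~L. Littman. Cyclic equilibria in Markov
games. In \emph{NIPS}, 2005.

\end{thebibliography}

\appendix
\section*{Technical Appendix}

\section{Proof of Lemma~\ref{lem:count}}\label{app:count}

For $f:V\to\mathbb{R}$, let $(Kf)(u)=\lambda\sum_wp(\tau(u),w)f(w)$. With a node $\nu$ of
a plan $(\tau,Y,\sigma,\kappa)$, we associate a random variable $X(\nu)\in[0,1]$. Follow
the instructions from $\nu$, and let $T\ge0$ be the first time at which the current node
is of the form $[\sigma]_w$. We set $X(\nu)=\lambda^T$ if $T$ is finite and $w=z$, and
$X(\nu)=0$ otherwise.

Let $h_0(u)=\E[X(b_Y(u))]$, which does not depend on $\kappa$. Then $h_0(z)=1$, $h_0=0$ on
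$Y'$, and $h_0=Kh_0$ outside $Y$. For $j\ge1$, we define
\[ h_j(u)=\begin{cases}(Kh_{j-1})(u)&\text{if }h_{j-1}(u)>\eta,\\
                       h_{j-1}(u)&\text{otherwise.}\end{cases} \]
Item~(ii) follows by induction on $j$ and from~\eqref{eq:eta}. Let $\kappa(u)$ be the
least $j$ with $h_j(u)\le\eta$. Then $\kappa\le J$, $\kappa(z)\ge1$, and $\kappa=0$ on
$Y'$. The first case of the recursion applies exactly when $j\le\kappa(u)$. Comparing
with the definition of the nodes, we get $h_j(u)=\E[X(\nu_j(u))]$ for all $j\le J$.

\medskip\noindent\emph{Proof of (i).}
We follow the instructions from $\nu_j(u)$ and from $b_{Y'}(u)$ side by side, with the
same chance moves. As $\kappa=0$ on $Y'$, both runs are in a node of $\sigma$ as soon as
the token visits $Y'$. Hence both play $\tau$ until the time $T$ at which the first run
enters a node $[\sigma]_w$, and then $w\in Y$. If this never happens, or if $w\in Y'$, the
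two runs agree forever. If $w=z$, they continue from $[\sigma]_z$ and from $b_{Y'}(z)$,
respectively. Since $\lambda_i^T=(\lambda^T)^{\alpha_i}$, we obtain
\[ C_i(\nu_j(u))-C_i(b_{Y'}(u))=d_i\cdot\E[X^{\alpha_i}], \]
where $X=X(\nu_j(u))$ and $d_i=C_i([\sigma]_z)-C_i(b_{Y'}(z))$. The number $d_i$ is a
difference of costs of basic nodes, so $d_i=0$ or $g\le|d_i|\le B$. Moreover,
\[ (\E X)^{\alpha_i}\le\E[X^{\alpha_i}]\le(\E X)^{\alpha_i'}. \]
The first inequality is Jensen's. In a deterministic game, the second one holds because
$X$ is constant. Otherwise it holds because $\alpha_i'=1\le\alpha_i$ and $0\le X\le1$.
This proves~(i).

\medskip\noindent\emph{Proof of (iii).}
Let $f_0=h_0$. For $j\ge1$, let $f_j=0$ on $Y'$ and $f_j=Kf_{j-1}$ outside $Y'$. The
functions $f_0$ and $f_1$ differ only at $z$, where $f_1(z)\le\lambda<f_0(z)$. Since $K$ is
monotone, we have $f_0\ge f_1\ge f_2\ge\cdots$.

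If $f_0(u)>0$, then some path of fewer than $n$ steps contributes to it, so
$f_0(u)\ge\beta^n$. Hence every non-zero value of $f_j$ is at least $\beta^{n+j}$. For
$j\le n+1$, this is at least $c$, and $c>\eta$. It follows by induction that $h_j=f_j$ for
$j\le n+1$. Indeed, if $f_{j-1}(u)>\eta$, then $u\notin Y'$ and both recursions apply $K$.
Otherwise $f_{j-1}(u)=0$, and both give $0$.

The supports of the functions $f_j$ decrease, and each support determines the next one. So
$f_n$ and $f_{n+1}$ have the same support. As $f_n\le1$, this gives $h_{n+1}\ge c\,h_n$. We
deduce by induction that $h_{j+1}\ge c\,h_j$ for all $j\ge n$. Let $j\ge n+1$. If
$h_j(u)\le\eta$, then $h_{j+1}(u)=h_j(u)$. Otherwise $h_{j-1}(u)>\eta$ as well, and
\[ h_{j+1}(u)=(Kh_j)(u)\ge c\,(Kh_{j-1})(u)=c\,h_j(u). \]
In summary, the non-zero values up to index $n+1$ are at least $c$. Afterwards, a value
changes only if it exceeds $\eta$, and the new value then exceeds $c\eta$. This
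proves~(iii). \qed

\section{Proof of Theorem~\ref{th:size}}\label{app:size}

A plan has at most $2n$ basic nodes, and they are closed under successors. Their costs for
player $i$ form the unique solution of the system~\eqref{eq:cost}. After multiplication by
$D^2$, this system has integer coefficients, and the absolute values in each row of its
matrix sum to at most $2D^2$. So the absolute value $q$ of its determinant is at most
$\Delta=(2D^2)^{2n}$. By Cramer's rule, these costs are multiples of $1/q$.
By~\eqref{eq:cost} and induction on $j$, the cost of a countdown node of index $j$ of the
same plan is a multiple of $1/(qD^{2j})$. We may therefore take
\[ g=\Delta^{-2},\qquad g'=\Delta^{-2}D^{-2j_0}. \]

We have $\beta\ge D^{-2}$ and $H\le D$. So the numbers $\ln B$, $\ln(1/c)$, $\ln(1/g)$ and
$\ln(1/\theta)$ are all $O(L)$. Hence $j_0=O(HL)$ and $\ln(1/g')=O(HL\log D)$. The recursion
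in~\eqref{eq:J} gives
\begin{equation}\label{eq:etan}
\ln(1/\eta_n)\le\gamma^n\big(\ln(1/g')+(n+1)\ln(1/\theta)\big).
\end{equation}
Thus $J=O(\gamma^nHL(n+H\log D))$, and Theorem~\ref{th:exist} provides the SPE.

Under the hypothesis of item~1, we have $\gamma=1$, and the memory bound follows
from~\eqref{eq:mem}. In general, $\ln(1/\lambda_i)\le\ln D$ and $\ln(1/\lambda)\ge1/H$, so
$\gamma\le H\ln D\le D\ln D$. Hence $\log J$ is polynomial in the binary size of the game. A
node is specified by its kind, its vertex, two positional profiles, a set of vertices and
$n+1$ integers between $0$ and $J$. A $J$-simple profile is specified by $\sigma^*$ and $kn$
nodes. This proves item~2. \qed

\section{A Sharper Bound for Deterministic Games}\label{app:baker}

\begin{proposition}
For rational deterministic games with a common discount factor, Theorem~\ref{th:size} holds
with $J=O\big(HL\,(n+\log D\cdot\log(2HL))\big)$.
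\end{proposition}

\begin{proof}
We use the following special case of the theorem of Baker and W\"ustholz~\cite{BW} on linear
forms in logarithms. There is an absolute constant $c_0$ with this property. Let $q_1,q_2$ be
positive rationals whose numerators and denominators are at most $Q_1\ge3$ and $Q_2\ge3$,
respectively, and let $T\in\mathbb{N}$. If $q_1^Tq_2\ne1$, then
\[ |q_1^Tq_2-1|\ge\exp\big(-c_0\ln Q_1\,\ln Q_2\,\ln(T+3)\big). \]

We keep $g=\Delta^{-2}$ and improve $g'$. From a countdown node of index at most $j_0$ at $u$,
the play either follows $\tau$ forever, or switches to $\sigma$ at a vertex $w$ after
$T\le j_0+n$ steps. Its cost for player $i$ is thus $x=y+\lambda^Td$, where $y=C_i([\tau]_u)$
and $d=C_i([\sigma]_w)-C_i([\tau]_w)$. If there is no switch, we take $d=0$ and $T=0$. Let
$x'\ne x$ be the cost of a basic node for player $i$.
\begin{itemize}
\item If $d=0$, then $|x-x'|\ge g$.
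\item If $y=x'$, then $|x-x'|\ge\lambda^Tg$. Here $T\ln(1/\lambda)=O(L\log D)$, because
  $T=O(HL)$ and $H\ln(1/\lambda)=O(\log D)$.
\item Otherwise $|x-x'|\ge g\,|\lambda^Tq_2-1|$, where $q_2=d/(x'-y)$. If $q_2<0$, this is at
  least $g$. If $q_2>0$, we apply the cited bound with $q_1=\lambda$, $Q_1=D+1$ and
  $Q_2=B\Delta^4=e^{O(L)}$.
\end{itemize}
So we may choose $g'$ with $\ln(1/g')=O(L\log D\cdot\log(2HL))$, and~\eqref{eq:etan} gives the
result. \qed
\end{proof}

\end{document}
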